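# Criteria for strong convergence of the nonautonomous Arrow–Hurwicz differential system

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the nonautonomous Arrow–Hurwicz differential system in real Hilbert spaces when its saddle functions approach, with an integrable gap, a continuously differentiable convex-concave limit that has a saddle point. The solutions are known to converge weakly in average, and we ask for which limits convergence is always strong. We first characterize the curves that solve some system with a given limit. We then assume that the zeros of the limiting primal-dual gap form an affine subspace, as they do for real-analytic and for strictly convex-concave limits. In this class, all solutions of all such systems converge strongly if and only if the autonomous system has no nonconstant periodic solution and the primal-dual gap has a compactness property. A weaker compactness property is sufficient for strong convergence in average, and it is necessary under a closed range condition. In particular, averages always converge strongly if the limit is bilinear, whereas they may fail to do so if the autonomous system is exponentially stable.**

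## I. Introduction

Let $X$ and $Y$ be real Hilbert spaces and let $H=X\times Y$ carry the product inner product. We write $z=(x,\lambda)$ and $\zeta=(\xi,\eta)$ for elements of $H$. We consider the nonautonomous Arrow–Hurwicz differential system

$$\begin{cases}\dot x+\nabla_xL_t(x,\lambda)=0\\ \dot\lambda-\nabla_\lambda L_t(x,\lambda)=0.\end{cases}\tag{NAH}$$

Throughout, we fix a limit $L:H\to\mathbb R$ which is convex-concave, is continuously Fréchet differentiable, and has a non-empty set $Z$ of saddle points. We denote by (AH) the autonomous system with $L_t\equiv L$. Following Niederländer [1], we measure the distance from $L_t$ to $L$ by

$$\mathrm{GAP}_{L_t-L}(\xi,\eta)=\sup_{\mu\in Y}(L_t-L)(\xi,\mu)-\inf_{\nu\in X}(L_t-L)(\nu,\eta).$$

A family $(L_t)_{t\ge0}$ of differentiable convex-concave functions is called *admissible* if $L_t(\zeta)$ and $\nabla L_t(\zeta)$ are continuous in $(t,\zeta)$ and

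$$\forall\zeta\in H,\quad\int_0^\infty\mathrm{GAP}_{L_t-L}(\zeta)\,dt<+\infty.\tag{Γ}$$

A *Γ-solution* is a curve $z\in\mathcal C^1([0,+\infty[;H)$ that solves (NAH) for some admissible family. By [1, Theorem III.1], the Cesàro average $\sigma(t)=\frac1t\int_0^tz$ of a Γ-solution converges weakly to a point of $Z$. Attouch et al. [2] had obtained weak ergodic convergence for general monotone inclusions under a related condition on the Brézis–Haraux function.

In this work, we ask for which limits $L$ condition (Γ) forces convergence *in norm*. For autonomous systems, the classical sufficient conditions include compactness, strong monotonicity and, for averages, oddness; see Peypouquet and Sorin [3], and Iftime and van der Schaft [4] for a recent result on primal-dual dynamics. Strong convergence can also be enforced by slowly vanishing regularization; see [2] and Battahi et al. [5]. For fast perturbations, the standard tool is the notion of an almost-orbit due to Miyadera and Kobayasi [6]. Almost-orbits inherit strong convergence and strong ergodic convergence from the autonomous system; see Álvarez and Peypouquet [7]. We shall see that Γ-solutions need not be almost-orbits and may inherit neither property.

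After a translation and the addition of a constant, we may suppose that $0\in Z$ and $L(0)=0$. Set

$$F(z,\zeta)=L(x,\eta)-L(\xi,\lambda),\qquad\Phi(z)=F(z,0)\ge0,$$

so that $\Phi$ is the primal-dual gap. For a curve $z$, set

$$E_z(t,\zeta)=\langle\dot z(t),z(t)-\zeta\rangle+F(z(t),\zeta).$$

Our first result (Theorem III.1) is that a $\mathcal C^1$ curve is a Γ-solution if and only if

$$\forall\zeta\in H,\quad\int_0^\infty E_z(t,\zeta)^+\,dt<+\infty.\tag{Δ}$$

The convergence criteria require one more assumption:

$$N=\{\zeta\in H:\Phi(\zeta)=0\}\ \text{ is a linear subspace.}\tag{AFF}$$

It holds if $L$ is strictly convex-concave, or if $L$ is the Lagrangian of a strictly convex program with linear equality constraints. It also holds if $L$ is real-analytic, because the convex set $N$ then contains every line through $0$ of which it contains a segment.

Under (AFF), we prove (Theorem V.1) that all Γ-solutions converge strongly if and only if (AH) has no nonconstant periodic solution and

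$$\text{every bounded }(w_n)\subset Z^\perp\text{ with }\Phi(w_n)\to0\text{ is relatively compact.}\tag{COMP}$$

Theorem IV.1 gives a weaker condition which, under (AFF), suffices for strong ergodic convergence, and which is necessary if a certain operator has closed range. It holds for every bilinear limit. For such limits, the weak ergodic convergence in [1] and [2] is therefore strong, without any compactness. In contrast, for the Lagrangian of a strongly convex program with constraint $Bx=b$, all averages converge strongly if and only if $B$ has finite rank.

## II. Preliminary results

Let $T=(\nabla_xL,-\nabla_\lambda L)$ and define $T_t$ likewise, so that $Z=T^{-1}(0)$. The function $F$ is convex in $z$, concave in $\zeta$, and antisymmetric. The function $\Phi$ is convex with $\Phi(0)=0$ and $\nabla\Phi(0)=0$, whence

$$\rho(r):=\sup_{\|w\|\le r}\Phi(w)=o(r)\quad\text{as }r\downarrow0.\tag{1}$$

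The first proposition records the energy estimate of [1].

**Proposition II.1.** *Every Γ-solution satisfies* (Δ). *If a $\mathcal C^1$ curve $z$ satisfies* (Δ), *then $E_z(\cdot,0)$, $\Phi(z)$ and $\langle\dot z,z\rangle$ are integrable on $[0,+\infty[$. In particular, $\|z(t)\|$ has a finite limit.*

*Proof.* If $\dot z=-T_tz$, the convexity-concavity of $L_t$ gives

$$-\langle\dot z,z-\zeta\rangle\ge L_t(x,\eta)-L_t(\xi,\lambda)\ge F(z,\zeta)-\mathrm{GAP}_{L_t-L}(\zeta),$$

and (Δ) follows. Under (Δ), the function $E_z(\cdot,0)=\frac12\frac d{dt}\|z\|^2+\Phi(z)$ has an integrable positive part, and its integral over $[0,t]$ is at least $\int_0^t\Phi(z)-\frac12\|z(0)\|^2$. Since $\Phi\ge0$, the remaining assertions follow. □

Next, we show that $L$ is affine in each variable along $N$. This is a saddle function version of the familiar structure of faithfully convex functions. For the related linearity of the limiting dynamics of (AH) in finite dimensions, see Holding and Lestas [8].

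**Proposition II.2.** *Assume* (AFF). *The restriction $A:N\to H$ of $T$ is a bounded linear operator with kernel $Z$. For all $\zeta\in N$ and $z\in H$,*

$$\langle A\zeta,\zeta\rangle=0,\qquad\Phi(z+\zeta)=\Phi(z),\qquad F(z,\zeta)=\Phi(z)+\langle A\zeta,z\rangle.\tag{2}$$

*Proof.* We have $N=N_X\times N_Y$, where the closed subspaces $N_X$ and $N_Y$ are the zero sets of $L(\cdot,0)$ and $L(0,\cdot)$. For $\xi\in N_X$, put $B_1\xi=\nabla_\lambda L(\xi,0)$. For each $\lambda\in Y$, the function

$$\xi\mapsto\langle B_1\xi,\lambda\rangle=\lim_{s\downarrow0}L(\xi,s\lambda)/s$$

is convex on $N_X$. Replacing $\lambda$ by $-\lambda$ shows that it is affine. As $B_1$ is continuous and $B_10=0$, the map $B_1$ is bounded and linear.

By concavity, $L(\xi,\lambda)\le\langle B_1\xi,\lambda\rangle$ for $\xi\in N_X$. Hence, for $0<s<1$,

$$L(x+\xi,\lambda)\le(1-s)L\Big(\frac x{1-s},\lambda\Big)+sL\Big(\frac\xi s,\lambda\Big)\le(1-s)L\Big(\frac x{1-s},\lambda\Big)+\langle B_1\xi,\lambda\rangle.$$

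Let $s\downarrow0$, and apply the result also to $(x+\xi,-\xi)$. This yields

$$L(x+\xi,\lambda)=L(x,\lambda)+\langle B_1\xi,\lambda\rangle.$$

Symmetrically, $L(x,\lambda+\eta)=L(x,\lambda)+\langle B_2\eta,x\rangle$ for $\eta\in N_Y$, where $B_2\eta=\nabla_xL(0,\eta)$. Consequently, $A\zeta=(B_2\eta,-B_1\xi)$ and $\langle B_1\xi,\eta\rangle=L(\xi,\eta)=\langle B_2\eta,\xi\rangle$ on $N$, and (2) follows. Finally, $\zeta\in Z$ implies $-\Phi(\zeta)=F(0,\zeta)\ge0$. Thus $Z\subset N$ and $Z=\ker A$. □

Whenever (AFF) is assumed, we use the following notation. Let $P$ be the orthogonal projection onto $N$ and $A^*:H\to N$ the adjoint of $A$. The operator $J=PA$ is skew-adjoint on $N$, and $A^*=-J$ on $N$.

Let $N_0$ be the largest subspace of $N$ with $AN_0\subset N_0$. It is closed and contains $Z$. Let $P_0$ be the orthogonal projection onto $N_0$, and put $N_1=N\cap N_0^\perp$. Skew-symmetry gives

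$$P_0A^*=A^*P_0=-AP_0,\qquad AN_1\subset N_0^\perp.\tag{3}$$

For a $\mathcal C^1$ curve $z$, put $\mathcal Dz=P\dot z-A^*z$. By (2),

$$E_z(t,\zeta)=E_z(t,0)-\langle\mathcal Dz(t),\zeta\rangle\quad\text{for }\zeta\in N.\tag{4}$$

We call a curve $u$ *scalarly integrable* if $\langle u,\zeta\rangle$ is integrable on $[0,+\infty[$ for every $\zeta\in H$.

**Proposition II.3.** *Assume* (AFF) *and let $z$ be a Γ-solution. Then $\mathcal Dz$ is scalarly integrable. The improper integral $W(t)=\int_t^\infty\mathcal Dz$ converges in norm, and $\|W(t)\|\to0$ as $t\to+\infty$.*

*Proof.* The curve $\mathcal Dz$ takes its values in $N$. For $\zeta\in N$, identity (4) gives

$$|\langle\mathcal Dz,\zeta\rangle|\le E_z(\cdot,\zeta)^++E_z(\cdot,-\zeta)^++|E_z(\cdot,0)|.$$

Apply Proposition II.1 and Lemma A.1. □

## III. Characterization of the solutions

In this section, we show that (Δ) contains all the information that (Γ) provides about a solution. We have to change the gradient of $L$ at one point while preserving convexity-concavity and differentiability, and while controlling the gap everywhere. Interpolation by convex-concave functions, with a different purpose, is studied by Krivchenko et al. [9]. Our construction amounts to giving each of the two players one additional pure strategy.

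**Theorem III.1.** *A curve $z\in\mathcal C^1([0,+\infty[;H)$ is a Γ-solution if and only if it satisfies* (Δ).

*Proof.* In view of Proposition II.1, only sufficiency remains. Let $z=(x,\lambda)$ satisfy (Δ). We suppress the argument $t$ and define the continuous functions

$$\kappa=e^{-t},\qquad m=L(0,\lambda)-\langle\dot x,x\rangle,\qquad\varepsilon=\frac{\kappa}{2(1+|L(z)-m|+\|\dot z+Tz\|)},$$

$$v=(p,q)=\frac{\dot z+\varepsilon Tz}{1-\varepsilon}.$$

Then $0<\varepsilon\le1/2$ and $\|v-\dot z\|\le\kappa$. Put

$$\ell_t(\xi,\eta)=m-\langle p,\xi-x\rangle+\langle q,\eta-\lambda\rangle,\qquad R_t=L-\ell_t,$$

and, for $r,s\in[\varepsilon,1]$,

$$\Lambda_t(\zeta;r,s)=rs\,R_t\Big(x+\frac{\xi-x}r,\ \lambda+\frac{\eta-\lambda}s\Big)+\kappa(r+r^2-s-s^2).$$

The perspective of a convex function is convex, so $\Lambda_t$ is convex in $(\xi,r)$ and concave in $(\eta,s)$. It is strictly convex in $r$ and strictly concave in $s$. For each $\zeta$, it therefore has a unique saddle point in $[\varepsilon,1]^2$. Define

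$$L_t=\ell_t+\min_r\max_s\Lambda_t=\ell_t+\max_s\min_r\Lambda_t.$$

The first expression is convex in $\xi$, and the second is concave in $\eta$.

*Regularity.* By compactness and uniqueness, the saddle point depends continuously on $(t,\zeta)$. Let $(r,s)$ and $(r',s')$ be the saddle points for $\zeta$ and $\zeta'$. The increment of $L_t-\ell_t$ from $\zeta$ to $\zeta'$ lies between

$$\Lambda_t(\zeta';r',s)-\Lambda_t(\zeta;r',s)\quad\text{and}\quad\Lambda_t(\zeta';r,s')-\Lambda_t(\zeta;r,s').$$

Since $\nabla_\zeta\Lambda_t$ is continuous in all variables, $L_t-\ell_t$ is Fréchet differentiable with gradient $\nabla_\zeta\Lambda_t(\zeta;r,s)$. Thus $L_t$ and $\nabla L_t$ are continuous in $(t,\zeta)$.

*The equation.* At $\zeta=z$ we have $\Lambda_t=rsR_t(z)+\kappa(r+r^2-s-s^2)$, with $\varepsilon|R_t(z)|\le\kappa$. This expression increases in $r$ when $s=\varepsilon$, and decreases in $s$ when $r=\varepsilon$. The saddle point is therefore $(\varepsilon,\varepsilon)$. It follows that $\nabla L_t(z)=\nabla\ell_t+\varepsilon\nabla R_t(z)$, that is,

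$$T_tz=-(1-\varepsilon)v+\varepsilon Tz=-\dot z.$$

*The gap.* By concavity,

$$sR_t\big(\xi,\lambda+(\eta-\lambda)/s\big)\le R_t(\xi,\eta)-(1-s)R_t(\xi,\lambda).$$

Choosing $r=1$ in the min-max, and arguing symmetrically with $s=1$ in the max-min, we find

$$-R_t(x,\eta)^+-2\kappa\le(L_t-L)(\xi,\eta)\le(-R_t(\xi,\lambda))^++2\kappa.$$

The upper bound is independent of $\eta$, and the lower bound is independent of $\xi$. By the choice of $m$,

$$\begin{aligned}-R_t(\xi,\lambda)&=E_z(t,(\xi,0))-E_z(t,0)+\langle\dot x-p,\xi-x\rangle,\\ R_t(x,\eta)&=E_z(t,(0,\eta))+\langle\dot\lambda-q,\eta-\lambda\rangle.\end{aligned}$$

Hence

$$\mathrm{GAP}_{L_t-L}(\zeta)\le E_z(t,(\xi,0))^++E_z(t,(0,\eta))^++|E_z(t,0)|+\kappa(4+2\|\zeta-z\|).$$

The right-hand side is integrable by (Δ) and Proposition II.1. □

For weakly null curves, condition (Δ) only has to be checked on $N$.

**Proposition III.2.** *Assume* (AFF). *Let $z$ be a $\mathcal C^1$ curve such that*

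*(i) $\langle\dot z,z\rangle$ and $\Phi(z)$ are integrable, and $\mathcal Dz$ is scalarly integrable;*

*(ii) $z(t)\rightharpoonup0$, $\dot z(t)\rightharpoonup0$ and $\Phi(z(t))\to0$ as $t\to+\infty$.*

*Then $z/2$ is a Γ-solution.*

*Proof.* Put $w=z/2$. Since $\Phi(w)\le\Phi(z)/2$, identity (4) shows that $E_w(\cdot,\zeta)$ is integrable for $\zeta\in N$.

Let $\zeta\notin N$. For $s>0$, concavity gives

$$sF(z,\zeta)\le(1+s)\Phi(z)-F(z,-s\zeta).$$

As $F(\cdot,-s\zeta)$ is weakly lower semicontinuous, we get $\limsup_{t\to+\infty}F(z(t),\zeta)\le\Phi(-s\zeta)/s$. By (1), this upper limit is at most $0$. Convexity gives $F(w,\zeta)\le\frac12F(z,\zeta)-\frac12\Phi(\zeta)$, so that

$$\limsup_{t\to+\infty}\big(E_w(t,\zeta)-\langle\dot w,w\rangle\big)\le-\Phi(\zeta)/2<0.$$

Thus $E_w(t,\zeta)^+\le|\langle\dot w,w\rangle|$ for large $t$, and Theorem III.1 applies. □

We shall produce such curves by passing slowly from one building block to the next, with a first-order corrector as in the method of averaging. Fix a smooth function $\theta:[0,1]\to[0,\pi/2]$ equal to $0$ near $0$ and to $\pi/2$ near $1$. Given lengths $\tau_n\ge1$, put $t_1=0$, $t_{n+1}=t_n+\tau_n$ and $I_n=[t_n,t_{n+1}]$. On $I_n$, let

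$$\alpha(t)=\cos\theta\Big(\frac{t-t_n}{\tau_n}\Big),\qquad\beta(t)=\sin\theta\Big(\frac{t-t_n}{\tau_n}\Big).$$

Their first and second derivatives are bounded by $c_0/\tau_n$ and $c_0/\tau_n^2$, where $c_0$ depends only on $\theta$. Given $\mathcal C^1$ curves $e_n$ and $h_n$, the formula

$$z=\alpha e_n+\beta e_{n+1}-k,\qquad k=\dot\alpha h_n+\dot\beta h_{n+1}\qquad\text{on }I_n\tag{5}$$

defines a $\mathcal C^1$ curve on $[0,+\infty[$. If $\mathcal Dh_n=Pe_n$ for all $n$, then

$$\mathcal Dz=\alpha\,\mathcal De_n+\beta\,\mathcal De_{n+1}-\ddot\alpha Ph_n-\ddot\beta Ph_{n+1}\qquad\text{on }I_n.\tag{6}$$

**Remark III.3.** Suppose that the $e_n$ are constant vectors of norm $\delta>0$, with $e_n\rightharpoonup0$ and $\langle e_n,e_{n+1}\rangle\to0$. Suppose also that $k(t)\to0$ and $\tau_n\ge2^n(1+t_n)$. The Cesàro average of (5) is then weakly null, and

$$\sigma(t_{n+1})=\Big(\int_0^1\cos\theta\Big)e_n+\Big(\int_0^1\sin\theta\Big)e_{n+1}+o(1).$$

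Hence it does not converge strongly.

## IV. Strong ergodic convergence

In this section, we show that the component of the averages in $N_0$ always converges strongly. For the other component, we consider the condition

$$\begin{gathered}\text{every bounded }(w_n)\subset N_0^\perp\text{ with }\Phi(w_n)\to0\\ \text{and }\|A^*w_n\|\to0\text{ is relatively compact.}\end{gathered}\tag{COMP$_0$}$$

**Theorem IV.1.** *Assume* (AFF).

*(a) For every Γ-solution, $P_0\sigma(t)$ converges strongly as $t\to+\infty$.*

*(b) If* (COMP$_0$) *holds, the Cesàro average of every Γ-solution converges strongly to a point of $Z$.*

*(c) If $AN_1$ is closed and* (COMP$_0$) *fails, there is a Γ-solution whose Cesàro average does not converge strongly.*

*Proof.* (a) On $N_0$, let $U(t)=e^{-tA}$, which is an orthogonal group, and let $V(t)=\int_0^tU$. By (3) and Proposition II.3, the curve $y=P_0z$ satisfies $\dot y+Ay=-P_0\dot W$. Variation of constants and an integration by parts give, for $t\ge a\ge0$,

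$$\int_a^ty(s)\,ds=V(t-a)\big(y(a)+P_0W(a)\big)-\int_a^tU(t-s)P_0W(s)\,ds.$$

Divide by $t$. The first term on the right converges strongly by von Neumann's mean ergodic theorem. The norm of the second is at most $\sup_{s\ge a}\|W(s)\|$. Therefore

$$\limsup_{t,t'\to+\infty}\|P_0\sigma(t)-P_0\sigma(t')\|\le2\sup_{s\ge a}\|W(s)\|,$$

and it remains to let $a\to+\infty$.

(b) By Jensen's inequality and Propositions II.1 and II.3,

$$\Phi(\sigma(t))\le\frac1t\int_0^t\Phi(z)\to0,\qquad A^*\sigma(t)=\frac{Pz(t)-Pz(0)-W(0)+W(t)}t\to0.$$

By (2) and (3), the same limits hold with $(I-P_0)\sigma(t)$ in place of $\sigma(t)$. Condition (COMP$_0$) and part (a) show that $\sigma$ is relatively compact along every sequence of times tending to $+\infty$. Since $\sigma(t)$ converges weakly to a point of $Z$ by [1, Theorem III.1], it converges strongly.

(c) There is a bounded sequence $(w_n)\subset N_0^\perp$ with $\Phi(w_n)\to0$ and $A^*w_n\to0$ that has no convergent subsequence. We may suppose that $w_n\rightharpoonup w$ and $\|w_n-w\|\ge\delta>0$. Then $\Phi(w)=0$, so that $w\in N_1$, and $A^*w=0$. By (2) and convexity, the vectors $e_n=\delta(w_n-w)/\|w_n-w\|$ satisfy

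$$e_n\in N_0^\perp,\quad\|e_n\|=\delta,\quad e_n\rightharpoonup0,\quad\Phi(e_n)\to0,\quad A^*e_n\to0.$$

The operator $A:N_1\to N_0^\perp$ is injective with closed range, so its adjoint $A^*:N_0^\perp\to N_1$ is onto. As $Pe_n\in N_1$, there is a bounded sequence $(h_n)$ with $-A^*h_n=Pe_n$. Viewed as constant curves, these vectors satisfy $\mathcal Dh_n=Pe_n$.

Put $c=2c_0\sup_n\|h_n\|$. Using (1), choose successively

$$\tau_n\ge2^n(1+t_n)\quad\text{with}\quad\tau_n\rho(c/\tau_n)\le2^{-n}.$$

The sequence $(\tau_n)$ is increasing. Keeping it fixed, pass to a subsequence of the pairs $(e_n,h_n)$ such that

$$\tau_n\big(\Phi(e_n)+\|A^*e_n\|\big)\le2^{-n},\qquad|\langle e_n,e_{n+1}\rangle|\le2^{-n}.$$

Define $z$ by (5). Then $z\rightharpoonup0$ and $\dot z\to0$, and (6) gives $\int_{I_n}\|\mathcal Dz\|=O(2^{-n})$. On $I_n$, convexity yields

$$\Phi(z/3)\le\Phi(e_n)+\Phi(e_{n+1})+\rho(c/\tau_n)\le3\cdot2^{-n}/\tau_n.$$

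Moreover, on $I_n$ the function

$$\|z\|^2=\delta^2+2\alpha\beta\langle e_n,e_{n+1}\rangle-2\langle\alpha e_n+\beta e_{n+1},k\rangle+\|k\|^2$$

has derivative $O(2^{-n}/\tau_n+\tau_n^{-2})$, so $\langle\dot z,z\rangle$ is integrable. Proposition III.2, applied to $z/3$, shows that $z/6$ is a Γ-solution. By Remark III.3, its average does not converge strongly. □

**Corollary IV.2.** *If $L$ is affine in each variable, the Cesàro average of every Γ-solution converges strongly to a saddle point of $L$.*

*Proof.* Here $\Phi\equiv0$, so $N=N_0=H$ and (COMP$_0$) holds trivially. □

**Remark IV.3.** The same argument strengthens [2, Theorem 2.1] when the limit operator $A$ is bounded, linear and skew-adjoint on $H$. Let $z$ be a locally absolutely continuous solution of $\dot z+A_tz\ni0$, with $A_t$ maximally monotone. The hypothesis in [2] is that, for each $\zeta$, the function

$$G_{A_t}(\zeta,A\zeta)=\sup_{(y,v)\in\operatorname{gph}A_t}\langle\zeta-y,v-A\zeta\rangle$$

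is integrable in $t$. This nonnegative function dominates $\langle\dot z,z\rangle-\langle\dot z+Az,\zeta\rangle$. Hence $\langle\dot z,z\rangle$ is integrable and $\dot z+Az$ is scalarly integrable. The proof of part (a) then gives strong convergence of the averages.

## V. Strong convergence

We now turn to the solutions themselves. Here, no closed range condition is needed.

**Theorem V.1.** *Assume* (AFF). *Every Γ-solution converges strongly, as $t\to+\infty$, if and only if* (AH) *has no nonconstant periodic solution and* (COMP) *holds. In this case, the limits belong to $Z$.*

*Proof.* Solutions of (AH) are Γ-solutions. We may therefore assume throughout that (AH) has no nonconstant periodic solution. Put $N'=N\cap Z^\perp$. This subspace is invariant under $J$ and contains the range of $A^*$. We first note that

$$\dim N'<\infty\ \Longrightarrow\ N_0=Z.\tag{7}$$

Otherwise $A$ would be an injective skew-adjoint operator on the nonzero finite-dimensional space $N_0\cap Z^\perp$. It would have an invariant plane, on which (AH) is a nontrivial rotation.

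*Sufficiency.* Assume (COMP). The unit ball of $N'$ is then compact, so $\dim N'<\infty$ and $N_0=Z$. Let $z$ be a Γ-solution and let $P_Z$ be the orthogonal projection onto $Z$. Since $P_Z\dot z=P_Z\mathcal Dz$, the curve $P_Zz$ converges strongly by Proposition II.3. As $\|z\|$ converges, so does $\operatorname{dist}(z,Z)$. We have to show that its limit is zero.

By (COMP) and (2), for every $\delta>0$ the function $\Phi(z)$ is bounded away from zero on the set of times where $\|(I-P)z\|\ge\delta$. Since $\Phi(z)$ is integrable and $z$ is bounded,

$$\int_n^{n+1}\|(I-P)z\|\to0.\tag{8}$$

Along a subsequence, $Pz(n)$ converges to some $w_0\in N$. We have

$$P\dot z+JPz=-\dot W+A^*(I-P)z.$$

By (8), Proposition II.3 and Gronwall's lemma, $Pz(n+s)\to w(s):=e^{-sJ}w_0$ uniformly for $s\in[0,1]$. Along a further subsequence, $z(n+s)\to w(s)$ for all $s$ in a subset of $[0,1]$ of full measure.

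Take $a<b$ in this subset and integrate $E_z(\cdot,\zeta)$ over $[n+a,n+b]$. The convex function $F(\cdot,\zeta)$ is bounded below on bounded sets, so (Δ) and Fatou's lemma give

$$\tfrac12\|w(b)-\zeta\|^2-\tfrac12\|w(a)-\zeta\|^2+\int_a^bF(w(s),\zeta)\,ds\le0.$$

Hence $E_w(s,\zeta)\le0$ for all $s\in[0,1]$ and $\zeta\in H$. Equality holds at $\zeta=w(s)$, so the gradient in $\zeta$ vanishes there. This means that $\dot w+Tw=0$, that is, $Aw=Jw$. Differentiating at $s=0$, we obtain $AJ^jw_0=J^{j+1}w_0$ for all $j\ge0$. The span of the vectors $J^jw_0$ is thus an $A$-invariant subspace of $N$, and $w_0\in N_0=Z$. Consequently, $w\equiv w_0$ and $\operatorname{dist}(z,Z)\to0$.

*Necessity.* Suppose that (COMP) fails. We distinguish three cases.

*Case 1: $\dim N'<\infty$.* By (7), $N_0=Z$. The space $AN_1$ is closed and $A^*$ has finite rank. Take a weakly convergent sequence in $Z^\perp$ along which $\Phi\to0$ and which has no strongly convergent subsequence. Its weak limit lies in $N'$. Subtracting this limit gives a sequence that violates (COMP$_0$). By Theorem IV.1(c), some Γ-solution does not even converge strongly in average.

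*Case 2: $J$ has infinite spectrum.* Take $V_n$, $v_n$ and $\tau_n$ from Lemma A.2, applied on $N$. Define $z$ by (5), with $e_n(t)=e^{-tJ}v_n$ and $h_n=0$. Then $z$ takes its values in $N$, so $\Phi(z)=0$, and $\|z\|=1$. Both $z$ and $\dot z$ are bounded and lie in $V_n\oplus V_{n+1}$ on $I_n$, so they are weakly null. Since $\mathcal De_n=0$, we have $\mathcal Dz=\dot\alpha e_n+\dot\beta e_{n+1}$ on $I_n$, and

$$\int_{I_n}|\langle\mathcal Dz,\zeta\rangle|\le2c_02^{-n}\|\zeta\|.$$

By Proposition III.2, $z/2$ is a weakly null Γ-solution of constant norm $1/2$.

*Case 3: $\dim N'=\infty$ and $J$ has finite spectrum.* There is $\omega\ge0$ such that the kernel $\mathcal E$ of $i\omega+J$ in the complexification of $N'$ has infinite dimension. If $\omega>0$, we complexify all spaces and write $\varphi\cdot\psi$ for the complex *bilinear* extension of the inner product. If $\omega=0$, we keep all spaces real. Let $\Pi$ be the orthogonal projection onto $\mathcal E$, and put $G=i\omega P-A^*$.

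The operator $(I-P)A$ is injective on $\mathcal E$. Indeed, a nonzero vector $\varphi$ in its kernel would satisfy $A\varphi=-i\omega\varphi$. For $\omega=0$, this contradicts $N'\cap Z=\{0\}$. For $\omega>0$, the curve $\operatorname{Re}(e^{i\omega t}\varphi)$ would be a nonconstant periodic solution of (AH). It follows that the adjoint $\Pi A^*:N^\perp\to\mathcal E$ has dense range.

On $N'$ we have $G=i\omega+J$. Since $J$ has finite spectrum, $G$ maps $N'$ onto the orthogonal complement of $\mathcal E$ in $N'$. For each $y\in N^\perp$, there is thus $y'\in N'$ with $G(y+y')=-\Pi A^*y$. Hence there is an infinite-dimensional vector space $\mathcal V$, not necessarily closed, on which $G$ is injective with values in $\mathcal E$.

Choose inductively nonzero vectors $\psi_n\in\mathcal V$, with $\varphi_n=G\psi_n$, subject to two requirements:

- the real spaces $V_n$ spanned by the real and imaginary parts of $\varphi_n$ and $\psi_n$ are pairwise orthogonal;
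- if $\omega>0$, then $\varphi_n\cdot\psi_n=0$.

This is possible because the first requirement imposes finitely many linear conditions at each step, and a quadratic form on a complex space of dimension at least two has a nontrivial zero. Put

$$e_n(t)=\operatorname{Re}(e^{i\omega t}\varphi_n),\qquad h_n(t)=\operatorname{Re}(e^{i\omega t}\psi_n).$$

Then $\mathcal De_n=0$ and $\mathcal Dh_n=e_n=Pe_n$. Moreover, $\|e_n\|$ and $\langle e_n,h_n\rangle$ do not depend on $t$. This is clear for $\omega=0$. For $\omega>0$, the oscillating parts of $\|e_n\|^2$ and $\langle e_n,h_n\rangle$ are

$$\tfrac12\operatorname{Re}(e^{2i\omega t}\varphi_n\cdot\varphi_n)\quad\text{and}\quad\tfrac12\operatorname{Re}(e^{2i\omega t}\varphi_n\cdot\psi_n).$$

The second vanishes by construction, and the first because $0=(J\varphi_n)\cdot\varphi_n=-i\omega\,\varphi_n\cdot\varphi_n$.

Rescale $\psi_n$ so that $\|e_n\|=1$, and define $z$ by (5). On $I_n$,

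$$\|z\|^2=1-2\alpha\dot\alpha\langle e_n,h_n\rangle-2\beta\dot\beta\langle e_{n+1},h_{n+1}\rangle+\dot\alpha^2\|h_n\|^2+\dot\beta^2\|h_{n+1}\|^2,$$

and $\Phi(z)=\Phi(-k)$ by (2). Together with (6), this provides constants $C_n$, independent of the choice of the lengths, such that on $I_n$

$$|\langle\dot z,z\rangle|+\|\mathcal Dz\|\le\frac{C_n}{\tau_n^2},\qquad\|k\|+\|\dot k\|\le\frac{C_n}{\tau_n},\qquad\Phi(z)\le\rho\Big(\frac{C_n}{\tau_n}\Big).$$

By (1), we can choose $\tau_n\ge2^n(1+t_n+C_n)$ with $\tau_n\rho(C_n/\tau_n)\le2^{-n}$. Then $z$ and $\dot z$ are bounded and lie in $V_n\oplus V_{n+1}$ on $I_n$, so they are weakly null. All hypotheses of Proposition III.2 hold. Thus $z/2$ is a weakly null Γ-solution whose norm tends to $1/2$. □

If $L$ is strictly convex in its first argument, averaging does not enlarge the class of limits for which convergence is always strong.

**Corollary V.2.** *Assume* (AFF) *and that $L(\cdot,0)$ has a unique minimizer. The following are equivalent:*

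*(i) every Γ-solution converges strongly;*

*(ii) the Cesàro average of every Γ-solution converges strongly;*

*(iii) condition* (COMP) *holds.*

*Proof.* Here $N=\{0\}\times N_Y$ and $A(0,\eta)=(B_2\eta,0)$, so $J=0$. A periodic solution of (AH) stays in $N$ because $\Phi(z)$ is integrable. It therefore satisfies $\dot z=P\dot z=-Jz=0$. Theorem V.1 shows that (iii) implies (i), and (i) clearly implies (ii). If (iii) fails, we are either in Case 1 above, or in Case 3 with $\omega=0$, where Remark III.3 applies. In both cases, (ii) fails. □

**Remark V.3.** Two instances of Corollary V.2 are worth recording.

If $L$ is strictly convex-concave, then $N=\{0\}$. By convexity, (COMP) then amounts to Tikhonov well-posedness, that is, $\Phi(w_n)\to0$ implies $w_n\to0$.

Now let $L(x,\lambda)=f(x)+\langle\lambda,Bx-b\rangle$, where $f$ is strongly convex and of class $\mathcal C^1$, $B$ is bounded and linear, and a saddle point exists. After normalization, $N=\{0\}\times Y$, $Z=\{0\}\times\ker B^*$, and $\Phi(z)\ge c\|x\|^2$ for some $c>0$. Hence (COMP) holds if and only if $B$ has finite rank.

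**Remark V.4.** Let $L$ be affine in each variable. A curve $z$ is an almost-orbit of (AH) in the sense of [6], [7] if

$$\sup_{h\ge0}\|z(t+h)-e^{-hA}z(t)\|\to0\quad\text{as }t\to+\infty,$$

that is, if $e^{tA}z(t)$ converges strongly. If $A$ has infinite spectrum, the curve of Case 2 violates this; its construction does not use the absence of periodic solutions. So Corollary IV.2 cannot be deduced from the theory of almost-orbits. If $A$ has finite spectrum, then $e^{tA}$ is a trigonometric polynomial with operator coefficients. The derivative $e^{tA}\mathcal Dz$ of $e^{tA}z$ is then scalarly integrable, and every Γ-solution is an almost-orbit by Lemma A.1.

**Remark V.5.** The necessity statements concern the class of all admissible families. We do not claim that the functions $L_t$ of Theorem III.1 have Lipschitz gradients. We also leave open exact criteria without (AFF), and an exact ergodic criterion for general limits with $AN_1$ not closed.

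## VI. Examples

In this section, we give two examples in which adding dissipation to a bilinear limit destroys strong ergodic convergence. Let $X=Y=L^2(\mathbb R)$. Fix a smooth function $g\ge0$ supported in $[0,1]$ with $\|g\|=1$, and put $\gamma(t)=g(\cdot-\log(1+t))$. Then $\gamma(t)\rightharpoonup0$, while $\dot\gamma(t)$ and $\ddot\gamma(t)$ tend to zero in norm. A change of variables gives

$$\Big\|\frac1t\int_0^t\gamma\Big\|\to\Big\|\int_0^\infty e^{-s}g(\cdot+s)\,ds\Big\|>0,$$

so the average of $\gamma$ does not converge strongly.

**Example 1** (An exponentially stable limit). Let $L(x,\lambda)=\frac12\|x\|^2+\langle x,\lambda\rangle$. System (AH) reads $\dot x=-x-\lambda$, $\dot\lambda=x$, and its solutions satisfy $\|z(t)\|\le Ce^{-t/2}\|z(0)\|$. Here $\Phi(z)=\frac12\|x\|^2$ and $\mathcal Dz=(0,\dot\lambda-x)$. For $z=(\dot\gamma,\gamma)$, we have

$$\mathcal Dz=0,\qquad\|z\|^2=1+2\Phi(z)=1+\frac{\|g'\|^2}{(1+t)^2}.$$

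By Proposition III.2, $z/2$ is a Γ-solution. Neither this solution nor its average converges strongly.

**Example 2** (A small strictly convex-concave term). For $\epsilon\ge0$, let

$$L(x,\lambda)=\langle x,\lambda\rangle+\frac\epsilon2\int_{\mathbb R}e^{-r^2}\big(x(r)^2-\lambda(r)^2\big)\,dr.$$

For $\epsilon=0$, the averages of all Γ-solutions converge strongly by Corollary IV.2. For $\epsilon>0$, the solutions of (AH) satisfy $|z(t)(r)|=\exp(-\epsilon te^{-r^2})\,|z(0)(r)|$, and so they converge strongly to zero. However, $N=\{0\}$, and the curve $z=(\gamma,0)$ satisfies $\|z\|=1$ and $\Phi(z)\le\frac\epsilon2\exp(-\log^2(1+t))$. By Proposition III.2, $z/2$ is a Γ-solution, and its average does not converge strongly.

## Appendix

We collect two consequences of classical results. The first is a form of the Orlicz–Pettis theorem.

**Lemma A.1.** *Let $u:[0,+\infty[\to H$ be locally Bochner integrable and scalarly integrable. Then $\int_0^tu$ converges strongly as $t\to+\infty$.*

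*Proof.* By the closed graph theorem, the map $\zeta\mapsto\langle u,\zeta\rangle$ is bounded from $H$ to $L^1(0,+\infty)$. The image of the unit ball is therefore weakly compact. By the Dunford–Pettis theorem [10, Theorem 4.30], weakly compact subsets of $L^1(0,+\infty)$ have uniformly small tails. Hence

$$\sup_{t'\ge t}\Big\|\int_t^{t'}u\Big\|\le\sup_{\|\zeta\|\le1}\int_t^\infty|\langle u,\zeta\rangle|\to0.\qquad\square$$

The second rests on Wiener's lemma on the atoms of a measure.

**Lemma A.2.** *Let $J$ be a bounded skew-adjoint operator with infinite spectrum on a real Hilbert space. There are pairwise orthogonal closed $J$-invariant subspaces $V_n$, unit vectors $v_n\in V_n$, and numbers $\tau_n\ge1$ such that*

$$\frac1{\tau_n}\int_I|\langle e^{-tJ}v_j,\zeta\rangle|\,dt\le2^{-n}\|\zeta\|$$

*for $j\in\{n,n+1\}$, every $\zeta$, and every interval $I$ of length $\tau_n$.*

*Proof.* There are infinitely many pairwise disjoint open sets that meet the spectrum of the self-adjoint operator $-J^2$. The corresponding spectral subspaces are nonzero, pairwise orthogonal and $J$-invariant. Divide them into groups of $m_n=2\cdot16^n$ subspaces, and let $V_n$ be the sum of the $n$th group. Choose a unit vector in each member of this group, and let $v_n$ be their sum divided by $\sqrt{m_n}$. Then

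$$\langle e^{-tJ}v_n,v_n\rangle=\int e^{i\omega t}\,d\mu_n(\omega),$$

where $\mu_n$ is a probability measure whose atoms have mass at most $1/m_n$.

For an interval $I$ of length $\tau$, let $Q$ be the average over $t\in I$ of the orthogonal projections onto the lines spanned by $e^{-tJ}v_n$. Its squared Hilbert–Schmidt norm equals

$$\iint\Big|\frac1\tau\int_0^\tau e^{i(\omega-\omega')t}\,dt\Big|^2d\mu_n(\omega)\,d\mu_n(\omega').$$

As $\tau\to+\infty$, this tends to $\sum_\omega\mu_n(\{\omega\})^2\le1/m_n$ by dominated convergence. For all large $\tau$, we therefore have $\|Q\|\le4^{-n}$, and the Cauchy–Schwarz inequality gives

$$\frac1\tau\int_I|\langle e^{-tJ}v_n,\zeta\rangle|\,dt\le\langle Q\zeta,\zeta\rangle^{1/2}\le2^{-n}\|\zeta\|.$$

It remains to take $\tau_n$ large enough for both $v_n$ and $v_{n+1}$. □
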